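\documentclass[12pt,oneside,reqno]{amsart}

\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{A short proof of stationarity and weak dependence for CHARME models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of G\'omez Garc\'ia, Fadili and Chesneau on CHARME models with infinite memory: under Lipschitz conditions, there is a stationary ergodic solution, with an explicit bound on its $\tau$-dependence coefficients and with finite moments. The proof uses one inequality twice. The first use gives the solution and its moments together, and the second gives the dependence bound with the original constants. Neither Markov approximations nor moment expansions are needed, and the moments are obtained under a weaker condition.
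\end{abstract}

\maketitle

\section{Introduction}

Many classical time series, from linear autoregressions to ARCH processes, are the sum of a function of their past and of a noise whose amplitude depends on that past:
\[
X_t=f(X_{t-1},X_{t-2},\ldots)+g(X_{t-1},X_{t-2},\ldots)\epsilon_t .
\]
Sudden changes of regime can be described by drawing the pair $(f,g)$ afresh at each time from a finite list. This gives the conditional heteroscedastic autoregressive mixture of experts (CHARME). G\'omez Garc\'ia, Fadili and Chesneau \cite[Theorem~3.1]{GFC} showed that such a mixture is stable when it contracts on average, even if some regimes are explosive. Their theory of estimation and learning is built on this theorem, and it is this theorem that we prove again here.

\subsection{The CHARME model}
Fix a Banach space $(E,\norm{\cdot})$, and write $E^\infty$ for the sequences $(x_i)_{i\ge1}$ in $E$ with finitely many non-zero terms. The data of the model are:
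\begin{itemize}
\item functions $f_k:E^\infty\to E$ and $g_k:E^\infty\to\RR$, for $k\in[K]=\{1,\ldots,K\}$;
\item an iid sequence $(\epsilon_t)_{t\in\ZZ}$ of integrable $E$-valued innovations;
\item an iid sequence $(R_t)_{t\in\ZZ}$ in $[K]$, independent of $(\epsilon_t)_{t\in\ZZ}$, with $\pi_k=\PP(R_0=k)$.
\end{itemize}
In \cite{GFC} the innovations are centered, which we shall not need, and $f_k,g_k$ carry parameters, which stay fixed and are omitted here. Put $\zeta_t=(\epsilon_t,R_t)$. The CHARME($\infty$) equation is
\begin{equation}\label{eq:model}
X_t=F(X_{t-1},X_{t-2},\ldots;\zeta_t),\quad t\in\ZZ,
\qquad\text{where}\quad F(x;(e,k))=f_k(x)+g_k(x)e .
\end{equation}
Its meaning for a past with infinitely many non-zero terms is fixed in Section~\ref{sec:lip}. When $f_k$ and $g_k$ depend only on $x_1,\ldots,x_p$, the model is called CHARME($p$).

\subsection{Contributions}
We prove \cite[Theorem~3.1]{GFC} in full, in about one page. Its hypotheses say that $F(\cdot\,;\zeta_0)$ has a random Lipschitz coefficient $L_i$ at each lag $i$. The usual way to exploit this in $\LL^m$ is to freeze the past and integrate over $\zeta_0$, which leads to a condition of the form
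\begin{equation}\label{eq:lagwise}
\norm{F(x;\zeta_0)-F(y;\zeta_0)}_m\le\sum_{i\ge1}\alpha_i\norm{x_i-y_i},
\qquad \sum_{i\ge1}\alpha_i<1 ,
\end{equation}
for instance with $\alpha_i=\norm{L_i}_m$. For $m>1$, the hypotheses of the theorem do not imply \eqref{eq:lagwise}; see Remark~\ref{rem:main}(1). Along this route, the moments therefore need a proof of their own.

We integrate in the opposite order: we freeze $\zeta_0$ and integrate over the past. For stationary pasts all the lags then contribute the same factor, and the contraction constant becomes
\[
\Big\|\sum_{i\ge1}L_i\Big\|_m\qquad\text{instead of}\qquad\sum_{i\ge1}\norm{L_i}_m .
\]
The hypotheses do make this constant smaller than $1$. Existence and moments thus come from the same application of Banach's fixed point theorem. The same inequality, applied to two copies of the solution, gives the dependence bound by a one-line induction.

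\subsection{Relation to prior work}
For finite $p$, geometric ergodicity was obtained by Stockis \emph{et al.} \cite{SFT} when the innovations have a positive density. The only earlier proof of the whole theorem that we know is that of \cite{GFC}, and it has two parts.

Existence and the bound on $\tau$ are deduced from Doukhan and Wintenberger \cite[Theorem~3.1]{DW}. The proof of that result \cite[Sections~5.1--5.4]{DW} builds a stationary Markov approximation of each order $p$, compares consecutive orders, and lets $p\to\infty$. It then couples each approximation and transfers the estimate to the limit. The moments are treated in \cite[Section~8.1]{GFC} by binomial expansions and an induction on the exponent, with a second computation for non-integer exponents. Our proof dispenses with the Markov approximations, their comparison, the limit in $p$, the transfer, and the entire moment computation.

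Several ingredients are borrowed. The closest work in method is that of Doukhan and Truquet \cite{DT} on random fields, to whom we owe the idea of finding the solution as a fixed point in a space of Bernoulli shifts. They use lag-by-lag conditions as in \eqref{eq:lagwise}, and reach covariance-type dependence coefficients through finite-range approximations. Bounding $\tau$ by resampling the past comes from Dedecker and Prieur \cite{DP}, and this coupling is applied to chains with infinite memory in \cite{DW,W}. Our induction is that of \cite[Lemma~5.4]{DW}, with a tail term added. Other constructions by backward iteration, aimed at other dependence coefficients, are given in \cite{CW} and \cite[Section~5]{T}. For finite memory and $E=\RR$, our weaker moment condition can also be derived from \cite{DebT}; see Remark~\ref{rem:main}(2). What we add is the observation that Lemma~\ref{lem:key} alone drives every assertion of the theorem, directly at infinite memory.

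\subsection{Paper organization}
Section~\ref{sec:prelim} fixes the definitions. The theorem is stated and discussed in Section~\ref{sec:results}, and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Random variables in a Banach space are taken to be strongly measurable, as is automatic when the space is separable. For $m\ge1$, $\LL^m$ is the Bochner space with norm $\norm{Y}_m=(\E\norm{Y}^m)^{1/m}$. The law of $\zeta_0$ is denoted by $\nu$.

\subsection{Weak dependence}
\begin{defi}[\cite{DP}]
For $Y\in\LL^1$ and a sub-$\sigma$-algebra $\mc{M}$, set
\[
\tau(\mc{M},Y)=\E\sup_h\Big|\int h\,d\PP_{Y|\mc{M}}-\int h\,d\PP_Y\Big| ,
\]
where $h$ ranges over the real $1$-Lipschitz functions. For a process $(X_t)_{t\in\ZZ}$, let $\mc{M}_q=\sigma(X_t,\,t\le q)$, give $E^l$ the norm $\norm{x_1}+\cdots+\norm{x_l}$, and set
\[
\tau(r)=\sup\Big\{\frac1l\,\tau\big(\mc{M}_q,(X_{j_1},\ldots,X_{j_l})\big):\ l\ge1,\ q+r\le j_1<\cdots<j_l\Big\}.
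\]
The process is \emph{$\tau$-weakly dependent} if $\tau(r)\to0$ as $r\to\infty$.
\end{defi}

We need only the elementary coupling inequality: if $Y^*$ has the law of $Y$ and is independent of $\mc{M}$, then
\begin{equation}\label{eq:coupling}
\tau(\mc{M},Y)\le\norm{Y-Y^*}_1 .
\end{equation}
Indeed, the conditional law $Q$ of $(Y,Y^*)$ given $\mc{M}$ has marginals $\PP_{Y|\mc{M}}$ and $\PP_Y$ almost surely. The supremum over $h$ is thus at most $\int\norm{y-y^*}\,Q(dy,dy^*)$, whose expectation is $\norm{Y-Y^*}_1$.

\subsection{Lipschitz coefficients}\label{sec:lip}
The standing assumption is that, for all $k\in[K]$ and $x,y\in E^\infty$,
\begin{equation}\label{eq:lip}
\norm{f_k(x)-f_k(y)}\le\sum_{i\ge1}a_i^{(k)}\norm{x_i-y_i},
\qquad
|g_k(x)-g_k(y)|\le\sum_{i\ge1}b_i^{(k)}\norm{x_i-y_i},
\end{equation}
where the coefficients are non-negative, with finite\footnote{Finiteness is no restriction. Delete the regimes with $\pi_k=0$, and replace $g_k$ and $b_i^{(k)}$ by $0$ if $\epsilon_0=0$ a.s. The hypothesis $C(1)<1$ of Theorem~\ref{theo:main} then forces it.} sums $A_k=\sum_ia_i^{(k)}$ and $B_k=\sum_ib_i^{(k)}$.

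Let $\mc{D}$ be the set of sequences $x$ in $E$ with $\sum_{i,k}(a_i^{(k)}+b_i^{(k)})\norm{x_i}<\infty$. For $x\in\mc{D}$, the values of $f_k$ and $g_k$ at $(x_1,\ldots,x_N,0,\ldots)$ are Cauchy in $N$, by \eqref{eq:lip}. Their limits define $f_k(x)$ and $g_k(x)$, and \eqref{eq:lip} persists on $\mc{D}$. A random sequence that is bounded in $\LL^1$ lies in $\mc{D}$ almost surely, because the defining series has finite mean. Equation \eqref{eq:model} is understood in this sense.

For $z=(e,k)$, put $L_i(z)=a_i^{(k)}+b_i^{(k)}\norm{e}$. Then \eqref{eq:lip} gives
\begin{equation}\label{eq:lipF}
\norm{F(x;z)-F(y;z)}\le\sum_{i\ge1}L_i(z)\norm{x_i-y_i},\qquad x,y\in\mc{D}.
\end{equation}

\section{Ergodicity and stationarity of CHARME models}\label{sec:results}

We keep the constants of \cite{GFC}:
\begin{gather*}
c_i=\sum_{k=1}^K\pi_k\big(a_i^{(k)}+b_i^{(k)}\norm{\epsilon_0}_1\big),
\qquad
\mu_1=\sum_{k=1}^K\pi_k\big(\norm{f_k(0)}+|g_k(0)|\,\norm{\epsilon_0}_1\big),\\
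C(m)=2^{m-1}\sum_{k=1}^K\pi_k\big(A_k^m+B_k^m\norm{\epsilon_0}_m^m\big),
\qquad c=C(1)=\sum_{i\ge1}c_i .
\end{gather*}
Here $C(m)$ is defined for those $m\ge1$ for which $\epsilon_0\in\LL^m$. Note that $c_i=\E L_i(\zeta_0)$ and $\norm{F(0;\zeta_0)}_1\le\mu_1$. We also set
\[
\rho_m=\Big\|\sum_{i\ge1}L_i(\zeta_0)\Big\|_m
=\Big(\sum_{k=1}^K\pi_k\,\E\big(A_k+B_k\norm{\epsilon_0}\big)^m\Big)^{1/m}.
\]
Then $\rho_1=c$, and $\rho_m^m\le C(m)$ because $(u+v)^m\le2^{m-1}(u^m+v^m)$ for $u,v\ge0$.

\begin{theo}\label{theo:main}
Assume \eqref{eq:lip} and $c<1$.
\begin{enumerate}[label=(\roman*)]
\item Equation \eqref{eq:model} has a solution in $\LL^1$ of the form $X_t=H(\zeta_t,\zeta_{t-1},\ldots)$, and only one up to null sets. This solution is strictly stationary and ergodic, and
\begin{equation}\label{eq:tau}
\tau(r)\le\frac{2\mu_1}{1-c}\,\inf_{1\le s\le r}\Big(c^{r/s}+\frac1{1-c}\sum_{i>s}c_i\Big)
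\underset{r\to\infty}{\longrightarrow}0 .
\end{equation}
\item Let $m>1$ be such that $\epsilon_0\in\LL^m$. If $C(m)<1$, or merely $\rho_m<1$, then this solution belongs to $\LL^m$, and $\norm{X_0}_m\le\norm{F(0;\zeta_0)}_m/(1-\rho_m)$.
\end{enumerate}
\end{theo}

The choice $s=p$ gives the case of finite memory.

\begin{coro}
For a CHARME($p$) model satisfying \eqref{eq:lip} with $a_i^{(k)}=b_i^{(k)}=0$ for $i>p$, and with $c<1$, the conclusions of Theorem~\ref{theo:main} hold and $\tau(r)\le2\mu_1(1-c)^{-1}c^{r/p}$ for $r\ge p$.
\end{coro}

\begin{rem}\label{rem:main}
None of the following comments is used in the proof.
\begin{enumerate}
\item Statement (ii) cannot be obtained by checking \eqref{eq:lagwise}. Take $E=\RR$, standard Gaussian innovations, $K=9$, $\pi_k=1/9$, $f_k(x)=x_k/2$ and $g_k=1$. Then $C(1)=C(2)=1/2$. For $m=2$, changing one coordinate at a time in \eqref{eq:lagwise} forces $\alpha_i\ge1/6$ for $i\le9$, so that $\sum_i\alpha_i\ge3/2$.

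\item The threshold $\rho_m<1$ cannot be raised, as the classical random coefficient autoregression shows. Take $E=\RR$, standard Gaussian innovations, $f_k(x)=A_kx_1$ and $g_k=1$. If the solution is in $\LL^m$ with $m>1$, the strict Jensen inequality gives
\[
\E|X_0|^m=\E|A_{R_0}X_{-1}+\epsilon_0|^m>\E|A_{R_0}X_{-1}|^m=\rho_m^m\,\E|X_0|^m ,
\]
whence $\rho_m<1$. For real models with finite memory, the sufficiency of $\rho_m<1$ also follows from Debaly and Truquet \cite[Theorem~4]{DebT}, through the inequality $(\sum_iL_iu_i)^m\le(\sum_iL_i)^{m-1}\sum_iL_iu_i^m$ for $u_i\ge0$.

\item The moment computation in \cite{GFC} ends by rearranging an inequality of the form $\E\norm{X_0}^m\le C(m)\,\E\norm{X_0}^m+\text{const}$. That step requires knowing beforehand that $\E\norm{X_0}^m$ is finite. The question does not arise below, since the solution is constructed in $\LL^m$.

\item The approximation by finite memory in \cite[Remark~3.1]{GFC} now follows from the theorem. Let $X^{(p)}$ be the solution for the function $F(x_1,\ldots,x_p,0,\ldots;z)$. The finite number $\Delta=\norm{X_t-X_t^{(p)}}_1$ does not depend on $t$, and Lemma~\ref{lem:key} gives $\Delta\le c\Delta+\norm{X_0}_1\sum_{i>p}c_i$. By \eqref{eq:moment}, $\Delta\le\mu_1(1-c)^{-2}\sum_{i>p}c_i$.
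\end{enumerate}
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{The basic inequality}

\begin{lem}\label{lem:key}
Let $m\ge1$, and let $U=(U_i)_{i\ge1}$ and $V=(V_i)_{i\ge1}$ be bounded sequences in $\LL^m$, with $(U,V)$ independent of $\zeta_t$. Put $d_i=\norm{U_i-V_i}_m$. Then
\[
\norm{F(U;\zeta_t)-F(V;\zeta_t)}_m\le\Big\|\sum_{i\ge1}d_i\,L_i(\zeta_0)\Big\|_m .
\]
\end{lem}

\begin{proof}
For fixed $z$, \eqref{eq:lipF} and Minkowski's inequality give $\norm{F(U;z)-F(V;z)}_m\le\sum_id_iL_i(z)$. Raise this to the power $m$ and integrate against $\nu(dz)$. By independence and Fubini's theorem, the left side becomes $\E\norm{F(U;\zeta_t)-F(V;\zeta_t)}^m$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}
\mbox{}

\smallskip
\noindent\emph{Existence, uniqueness and moments.}
Let $m\ge1$ satisfy $\epsilon_0\in\LL^m$ and $\rho_m<1$. By hypothesis, $m=1$ qualifies. Let $\mc{H}_m=\LL^m(\nu^{\otimes\NN};E)$, a Banach space of functions of $(z_0,z_1,\ldots)$. For $G\in\mc{H}_m$, define
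\[
(\Phi G)(z_0,z_1,\ldots)=F\big(G(z_1,z_2,\ldots),\,G(z_2,z_3,\ldots),\,\ldots;\,z_0\big).
\]
Since the shift preserves $\nu^{\otimes\NN}$, this is well defined almost everywhere, by Section~\ref{sec:lip}. Given $G,G'\in\mc{H}_m$, apply Lemma~\ref{lem:key} at $t=0$ to $U_i=G(\zeta_{-i},\zeta_{-i-1},\ldots)$ and $V_i=G'(\zeta_{-i},\zeta_{-i-1},\ldots)$. Every $d_i$ equals $\norm{G-G'}_m$, so
\[
\norm{\Phi G-\Phi G'}_m\le\rho_m\norm{G-G'}_m .
\]
Moreover $\norm{\Phi0}_m=\norm{F(0;\zeta_0)}_m<\infty$. Hence $\Phi$ is a contraction of $\mc{H}_m$ into itself, and it has a unique fixed point $H$ there. From $\norm{H}_m\le\norm{\Phi0}_m+\rho_m\norm{H}_m$ we get
\begin{equation}\label{eq:moment}
\norm{H}_m\le\frac{\norm{F(0;\zeta_0)}_m}{1-\rho_m}.
\end{equation}
As $\mc{H}_m\subset\mc{H}_1$, the fixed point does not depend on $m$.

The identity $H=\Phi H$ says exactly that $X_t=H(\zeta_t,\zeta_{t-1},\ldots)$ solves \eqref{eq:model} almost surely. This process is strictly stationary and ergodic, being a fixed measurable function of the shifts of an iid sequence. This proves (ii), and all of (i) except \eqref{eq:tau}.

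\smallskip
\noindent\emph{Weak dependence.}
Enlarging the probability space if necessary, take an independent copy $(\zeta'_t)$ of $(\zeta_t)$. Put $\zeta^*_t=\zeta'_t$ for $t\le0$ and $\zeta^*_t=\zeta_t$ for $t\ge1$. The process $X^*_t=H(\zeta^*_t,\zeta^*_{t-1},\ldots)$ has the same law as $(X_t)$, is independent of $\mc{M}_0$, and solves \eqref{eq:model} with $\zeta^*$ in place of $\zeta$.

Let $\delta_t=\norm{X_t-X^*_t}_1$ and $M=2\mu_1/(1-c)$. For $t\ge1$, both equations are driven by $\zeta_t$, which is independent of the pair of pasts. So \eqref{eq:moment} and Lemma~\ref{lem:key}, both with $m=1$, give
\[
\delta_t\le M\quad(t\in\ZZ),\qquad\qquad
\delta_t\le\sum_{i\ge1}c_i\,\delta_{t-i}\quad(t\ge1).
\]
Fix an integer $s\ge1$ and put $T=\sum_{i>s}c_i$. We claim that, for every $n\ge0$,
\begin{equation}\label{eq:delta}
\delta_t\le M\Big(c^n+\frac{T}{1-c}\Big)\qquad\text{whenever }t>(n-1)s .
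\end{equation}
For $n=0$ this follows from $\delta_t\le M$. If it holds for $n$ and $t>ns$, we use it for the lags $i\le s$, and the bound $M$ for the other lags:
\[
\delta_t\le cM\Big(c^n+\frac{T}{1-c}\Big)+MT=M\Big(c^{n+1}+\frac{T}{1-c}\Big).
\]
This proves the claim.

By stationarity we may take $q=0$ in the definition of $\tau(r)$. For $r\le j_1<\cdots<j_l$, inequality \eqref{eq:coupling} with $Y^*=(X^*_{j_1},\ldots,X^*_{j_l})$, followed by \eqref{eq:delta} with $n=\lceil r/s\rceil$, yields
\[
\frac1l\,\tau\big(\mc{M}_0,(X_{j_1},\ldots,X_{j_l})\big)
\le\frac{\delta_{j_1}+\cdots+\delta_{j_l}}{l}
\le M\Big(c^{r/s}+\frac{T}{1-c}\Big).
\]
This is the bound in \eqref{eq:tau}. Letting $r\to\infty$ and then $s\to\infty$ shows that it tends to $0$. \qed

\end{document}
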